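\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qh}{q_{\mathrm{halt}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Undecidable Regret and Cycles at Every Small Step-Size\\ via Rounded Alternating Gradient Descent-Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating gradient descent-ascent has finite regret and recurrent orbits in bilinear zero-sum games. We ask whether these guarantees survive when strategies lie on a grid and every update is rounded. The rounded dynamic still preserves volume. Nevertheless, we construct a single zero-sum game in which it simulates a universal computer at \emph{every} sufficiently small step-size. If the computation halts, the strategies cycle and regret against equilibrium strategies is bounded. Otherwise the strategies never return and this regret grows linearly. Both properties are therefore undecidable, and recurrence times have no computable bound. In a second game, with integer payoffs and a stable power-of-two step-size, it is undecidable whether the strategies cycle or diverge from the set of equilibria.
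\end{abstract}

\section{Introduction}

Learning in zero-sum games is sensitive to how it is discretized. In continuous time, regularized learning cycles around interior equilibria and has bounded regret \cite{MPP}. Simultaneous gradient steps lose both properties. Bailey, Gidel and Piliouras \cite{BGP} showed that alternating steps restore them, and explained why: alternation is the leapfrog integrator, which preserves volume and a perturbed energy. Boundedness had been obtained earlier by linear algebra \cite{Gidel}. The benefits of alternation have since been extended to networks \cite{Bailey}, mirror descent \cite{WTP}, matrix games \cite{Nan} and online learning on constrained domains \cite{TZ}.

These works discretize time and leave space continuous. Yet prices are posted in whole cents, and parameters in fixed-point arithmetic are multiples of a smallest unit. Alternation looks well suited to this second discretization. A rounded leapfrog step is an exact bijection of the grid, a fact long used in computational physics \cite{ET,LV}. Volume preservation, which is half of the recurrence argument in \cite{BGP}, thus survives rounding without any error.

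Does the other half survive, at least when the step-size is small? If it sometimes fails, can we tell when?

\subsection*{Our Contributions}

We answer both questions in the negative. We construct one zero-sum game such that, for every sufficiently small step-size, rounded alternating play encodes the halting problem (Theorem~\ref{thm:main}). Halting computations give periodic orbits with bounded regret against equilibrium strategies. The other computations give unbounded orbits with linear regret. Refining the grid does not help, since it only rescales the orbits.

The main tool is a simulation theorem (Theorem~\ref{thm:sim}). The cycles of the dynamic serve as clocks, and their superposition lifts one gradient at a time over the rounding threshold. The number of clocks does not depend on the step-size, which is why one game works for all small step-sizes.

That game has payoffs in $\mathbb{Q}(\sqrt2,\sqrt3)$, and its unbounded orbits travel alongside the set of equilibria. Theorem~\ref{thm:integer} gives a game with integer payoffs in which the undecidable alternative is between cycling and diverging from that set. Both results are worst-case statements: the games are large and the initial conditions are designed.

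\section{Preliminaries}

Agent 1 selects $x\in\R^{k_1}$ and agent 2 selects $y\in\R^{k_2}$. She receives $\langle x,Ay\rangle$ and he receives $-\langle x,Ay\rangle$. The equilibria are the pairs with $A^\intercal x=0$ and $Ay=0$. We describe games by listing the bilinear terms of agent 1's payoff.

\subsection{Gradient Descent with Rounded Alternating Play}

Alternating gradient descent-ascent with step-size $\eta>0$ is
\begin{equation}\tag{AltGD}\label{eq:alt}
x^{t+1}=x^t+\eta Ay^t,\qquad y^{t+1}=y^t-\eta A^\intercal x^{t+1}.
\end{equation}
For $\eta\|A\|<2$ it has bounded orbits and is Poincar\'e recurrent \cite{BGP}.

Let $[\,\cdot\,]$ round each coordinate to a nearest integer, with any tie-breaking rule satisfying $[-s]=-[s]$. Ties to even and ties away from zero both qualify. On integer strategies, we study
\begin{equation}\tag{GridGD}\label{eq:grid}
x^{t+1}=x^t+[\eta Ay^t],\qquad y^{t+1}=y^t-[\eta A^\intercal x^{t+1}].
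\end{equation}
By homogeneity, any other grid spacing gives the same dynamic up to scale. Each agent's move can be undone by subtracting the same increment, so \eqref{eq:grid} is a bijection. Hence \emph{every orbit is either periodic or tends to infinity in norm}.

\subsection{Regret}

Following \cite{BGP}, agent 1's regret against a fixed strategy $x$ is $\sum_{t=0}^T\langle 2x-x^{t+1}-x^t,Ay^t\rangle$. Under \eqref{eq:alt} it is at most $\|x-x^0\|^2/\eta$. It takes the same value against all of her equilibrium strategies, namely
\begin{equation}\tag{Equilibrium Regret}
\mathcal R_T=-\sum_{t=0}^T\langle x^{t+1}+x^t,Ay^t\rangle .
\end{equation}
This is her total shortfall relative to the value of the game, and it is the regret we study.

\subsection{Rounding as a Source of Computation}

For scalar strategies, \eqref{eq:grid} is a relative of the discretized planar rotations. Their periodicity has been studied at special angles through piecewise affine maps of the torus \cite{KLV,ABPS}. For general linear systems with rounding to a grid, Baier et al.\ \cite{Baier} proved that reachability is PSPACE-complete when no eigenvalue has modulus one, and left the general case open. Lefaucheux et al.\ \cite{Lef} proved undecidability under floating-point rounding by storing counters in the exponents. In game theory, Andrade, Frongillo and Piliouras \cite{AFP} proved that continuous-time replicator dynamics is Turing complete in general matrix games. In discrete time they simulate computations of bounded length, with a step-size that depends on that length.

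The reductions in \cite{Baier,Lef} choose the update matrix freely and use it to copy and erase variables. Our setting allows neither. Every influence passing through $A$ has a reaction passing through $-A^\intercal$. Nothing can be erased, because the dynamic is a bijection. Moreover, the underlying linear map is stable and tends to the identity as $\eta\to0$.

We borrow three standard ideas from reversible computing: keeping a history and uncomputing scratch data \cite{Bennett}, storing the history in a counter \cite{Morita}, and reversing a halted machine to obtain a periodic orbit \cite{KO}. We also use the classical fact that two codings of an irrational rotation can disagree and then agree for a long time \cite{MH}. The only outside results needed in the proofs are Kronecker's density theorem and the existence of a counter machine with an undecidable halting set \cite{Minsky}.

\section{Running Programs with Arbitrarily Small Step-Size}\label{sec:programs}

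The \emph{force} on a coordinate is the partial derivative of its owner's payoff at the moment of the update. Thus \eqref{eq:grid} adds $\rho(g)=[\eta g]$ to a coordinate under force $g$. The function $\rho$ is odd and nondecreasing.

Assume $\eta<1/12$, and let $h$ be the least positive integer with $\rho(h)\ge1$. Then $\rho(g)=0$ for $|g|\le h-1$, and $|\rho(g)|\le1$ for $|g|\le2h$. Define
\[
\theta=h-\tfrac1{2\eta},\qquad N(g)=\max\{n\in\Z:\rho(g+h-n)\ge1\}.
\]
Depending on the value of $[1/2]$, $N(g)$ equals $\lfloor g+\theta\rfloor$ or $\lceil g+\theta\rceil-1$. In both cases $N$ is nondecreasing, fixes the integers, satisfies $N(g+1)=N(g)+1$, and jumps exactly on $\Z-\theta$. For integers $n\ge1$, let
\[
\sigma_n(g)=\mathbf 1\{N(g)\ge n\}-\mathbf 1\{N(-g)\ge n\}.
\]
If $n,|g|\le S$ and $h\ge 2S+2$, then
\begin{equation}\label{eq:fire}
\rho(g+h-n)=\mathbf 1\{N(g)\ge n\},\qquad \rho(g-h+n)=-\mathbf 1\{N(-g)\ge n\}.
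\end{equation}

\begin{definition}[Program]
A program consists of integer registers $u=(u_i)$ and $v=(v_j)$, a real matrix $W$, and a finite list of instructions. The \emph{signal} of $u_i$ is $(Wv)_i$, and that of $v_j$ is $-(W^\intercal u)_j$. The instruction $(r,n)$, with threshold $n\ge1$, adds $\sigma_n(\text{signal of }r)$ to the register $r$. A \emph{round} executes the list once, and a \emph{run} consists of rounds $s=0,1,2,\dots$. A run is \emph{$S$-bounded} if all its thresholds and signals have absolute value at most $S$.
\end{definition}

We first show that \eqref{eq:grid} can execute any bounded run, and then show what programs can do.

\subsection{Clocks and Pulses}

Choose an integer $m$ with
\begin{equation}\label{eq:m}
3m-5<\tfrac1{2\eta}<3m-1,
\end{equation}
which is possible because these intervals cover $\R$. Put $H=2m-1$. Define $\tau$ on $\Z$ by $\tau(t+H)=-\tau(t)$ and
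\[
\tau(t)=\tfrac m2\quad(0\le t\le m-1),\qquad \tau(t)=\tfrac m2-(t-m+1)\quad(m-1\le t\le H).
\]
A \emph{clock} has coordinates $a,a'$ for agent 1 and $b,b'$ for agent 2. It contributes the payoff $6XY$, where $X=a+a'/2$ and $Y=b+b'/2$. Rounding makes a clock immune to small reactions from the rest of the game.

\begin{lemma}\label{lem:clock}
Suppose the forces on $a$ and $b$ are within $1$ of $6Y$ and $-6X$ respectively, and the forces on $a',b'$ are half those on $a,b$. For every $t_0\in\Z$, the clock can be initialized so that $a',b'$ are constant, $Y^t=\tau(t-t_0)$ and $X^t=\tau(t-t_0-m)$.
\end{lemma}

\begin{proof}
Take $a'=b'=m\bmod 2$, so that $X,Y\in m/2+\Z$. If $|Y|\le m/2-1$, the force on $a$ has size at most $3m-5$, so $a$ stays put. If $Y=\pm m/2$, its size lies in $[3m-1,3m+1]\subset(\frac1{2\eta},\frac1\eta)$, so $a$ moves by $\pm1$. In neither case does $a'$ move. The same holds for $b,b'$ with the opposite sign.

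Start from $(X,Y)=(-m/2,m/2)$. Then $X$ rises by one per iteration and reaches $m/2$ at time $m$. In that same iteration $Y$ begins to fall, and it reaches $-m/2$ at time $H$. The pair is now the negative of its initial value, and the motion repeats with signs reversed. This is the case $t_0=0$. Other phases are other starting points on this cycle.
\end{proof}

A clock is slow, with a period of order $1/\eta$. Even so, a bounded number of clocks can single out one iteration.

\begin{lemma}\label{lem:pulse}
Let $w_1,\dots,w_{2R}$ be integers in $[2,H/2]$. There is a sum $\Pi$ of $16R$ integer shifts of $\tau/2$ such that $\Pi(0)=\sum_iw_i-R$ and, for integers $t$ with $0<|t|<H/2$,
\[
0\le\Pi(t)\le\Pi(0)-R,\qquad \Pi(t)=0\ \text{ if }|t|>\max_i w_i .
\]
\end{lemma}

\begin{proof}
Let $\Lambda(t)=\tau(t-1)+\tau(t+m-1)$. Substitution gives $\Lambda(t)=m-t$ for $1\le t\le H$. Hence $\Lambda(t)=H/2-|t-\frac12|$ whenever $|t-\frac12|\le H$. For $w\le H/2$ and $|t-\frac12|\le H/2$, it follows that
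\[
\tfrac12\big(2\Lambda(t)-\Lambda(t-w)-\Lambda(t+w)\big)=\big(w-|t-\tfrac12|\big)_+ .
\]
The left side is a sum of eight shifts of $\tau/2$, since $-\tau$ is itself a shift of $\tau$. Adding $2R$ such functions, half of them shifted by one, gives
\[
\Pi(t)=\sum_{i\le R}\big(w_i-|t-\tfrac12|\big)_++\sum_{i>R}\big(w_i-|t+\tfrac12|\big)_+\qquad(|t|<H/2).
\]
Every term attains its maximum over the integers at $t=0$. At any other $t$, all terms in one of the two sums are smaller by at least one.
\end{proof}

\begin{theorem}[Simulation]\label{thm:sim}
Fix $W$, an integer $S\ge1$, and the registers on which the $\ell$ instructions of a program act. There are a game $A$ and $\eta_0>0$ with the following property. For every $\eta\le\eta_0$, every choice of thresholds and every $S$-bounded run, \eqref{eq:grid} has an orbit such that:
\begin{enumerate}
\item each register has three coordinates, which at time $sH$ all equal its value after $s$ rounds;
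\item all other coordinates are $2H$-periodic, and all forces are bounded.
\end{enumerate}
Each entry of $A$ lies in $\frac18\Z$ or is one third of an entry of $W$. For rational $\eta$, the initial condition is computable from $\eta$, the thresholds and the initial registers.
\end{theorem}

\begin{proof}
\emph{The game.} Give each register $r$ three copies $r^{(1)},r^{(2)},r^{(3)}$. Agent 1 owns the copies of $u$ and agent 2 those of $v$. Include the payoff
\[
\tfrac13\sum_{i,j}W_{ij}\Big(\sum_\nu u_i^{(\nu)}\Big)\Big(\sum_\nu v_j^{(\nu)}\Big).
\]
The force it exerts on a copy of $r$ is the signal of $r$, evaluated at the averages of the opponent's copies.

Let $R=S+10\ell$. Instruction number $i\in\{0,\dots,\ell-1\}$ receives six \emph{pulses}, numbered $6i,\dots,6i+5$. They target copies $1,2,3,1,2,3$ of its register and have signs $+,+,+,-,-,-$. Each pulse has $16R$ clocks of its own. If the target is $r^{(\nu)}$, put
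\[
\Delta=\tfrac14\big(3r^{(\nu)}-r^{(1)}-r^{(2)}-r^{(3)}\big).
\]
For each of these clocks, add the payoff $Y\Delta$ if agent 1 owns $r$, and $-X\Delta$ otherwise. The clock then exerts the force $Y/2$, respectively $X/2$, on the target, and $-\frac12$ times that force on the other two copies. The reaction on the clock has size $|\Delta|$. This is at most $1$ while the copies differ by at most $2$, however large $r$ is. The game does not depend on $\eta$.

\emph{The phases.} Let $D=6\lfloor H/(72\ell)\rfloor$. For a pulse whose instruction has threshold $n$, choose $w_1,\dots,w_{2R}$ as equal as possible with sum $h-n+R$. As $\eta\to0$ we have $H\sim2h/3$, $D\sim h/(18\ell)$ and $w_i\sim h/(2R)\le h/(20\ell)$. So we can choose $\eta_0$ such that $h\ge2S+2$ and $2\le w_i<D$ for all $\eta\le\eta_0$ and $0\le n\le S$.

By Lemmas~\ref{lem:clock} and~\ref{lem:pulse}, we can set the phases of the clocks of pulse $j$ so that their total force on its target in iteration $t$ is
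\[
\pm\Pi\big(t-(2j+1)D\big),\qquad \Pi(0)=h-n,
\]
with the sign of the pulse. Since $12\ell D\le H$, the pulses have disjoint supports within $0<t<H$. They repeat every $H$ iterations with their signs reversed. Initialize all copies to the initial values of their registers.

\emph{The orbit.} We show by induction on time that the clocks follow Lemma~\ref{lem:clock} and that the instructions are executed in order, one copy at a time. Suppose this holds so far. Then at most one register has unequal copies, and these lie between its values before and after the current instruction. So $|\Delta|\le1$, and the clocks take their next step correctly. Also, every signal $g$ is a convex combination of two signals of the run, so $|g|\le S$.

A copy that is not the target of the active pulse feels a force of size at most $S+h/2\le h-1$. Away from the peak of the pulse, the target feels a force of size at most $S+h-n-R\le h-1$. Thus a copy can move only when it is the target at a peak, and then it moves by $\rho(g\pm(h-n))$.

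During the six pulses of an instruction the opponent's registers do not move, so $g$ is constant. Each copy receives one peak of each sign, in odd rounds as well as even ones. By \eqref{eq:fire}, at most one of the two peaks moves it, and its total change is $\sigma_n(g)$. This completes the induction. All forces are at most $2h$ in size, and all the choices made are explicit.
\end{proof}

\subsection{Reading and Writing}

An instruction can only move a register in the direction of its signal. We obtain the opposite direction from the rotation inherent in zero-sum play.

Give agent 1 an accumulator register $p$ and finitely many \emph{variables} $\xi_i$. Each variable is a linear combination of registers of its own, with fixed real weights $\gamma\ge1$. Give agent 2 one \emph{partner} register $v_i$ per variable. For an integer $B$, put $L=2B+2$ and
\begin{equation}\label{eq:W}
\langle u,Wv\rangle=\sum_i v_i\,(Lp-\xi_i).
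\end{equation}

\begin{lemma}\label{lem:rw}
For either sign and any $n\ge1$, each of the operations
\[
\text{(read)}\quad p\leftarrow p\pm\sigma_n(\xi_i),\qquad\qquad
\text{(write)}\quad r\leftarrow r\pm\sigma_n(p),\quad r\text{ a register of }\xi_i,
\]
is performed by a fixed list of instructions that starts and ends with $v=0$, provided $p$ and all variables have size at most $B$ before and after the operation. Only the thresholds depend on $\eta$. The thresholds, the signals and $v$ are bounded independently of $\eta$.
\end{lemma}

\begin{proof}
All partners other than $v_i$ remain zero. The signal of $p$ is then $Lv_i$. So the list $P$ of instructions $(p,jL)$, $1\le j\le B$, adds $v_i$ to $p$ when $|v_i|\le B$. The signal of $v_i$ is $\xi_i-Lp$, which is within $L/2-1$ of $-Lp$. So the list $V$ of instructions $(v_i,(j-\frac12)L)$, $1\le j\le2B$, subtracts $p$ from $v_i$ when $|p|\le2B$. For $|p|,|v_i|\le B$, the list $J=PVP$ is therefore a quarter turn:
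\[
(p,v_i)\mapsto(p+v_i,v_i)\mapsto(p+v_i,-p)\mapsto(v_i,-p).
\]

To read, apply $J^3$, which sends $(p,0)$ to $(0,p)$. The signal of $v_i$ is now $\xi_i$. Execute $(v_i,n)$ and apply $J$. The result is $(p+\sigma_n(\xi_i),0)$.

To write to a register $r$ of weight $\gamma$, apply $J$. The signal of $r$ is now $\gamma$ times the original value of $p$. Execute $(r,N(\gamma n))$ and apply $J^3$. This adds $\sigma_n(p)$ to $r$, because $j\mapsto N(\gamma j)$ is strictly increasing on $\Z$ when $\gamma\ge1$.

In both operations, exchanging $J$ and $J^3$ gives the minus sign.
\end{proof}

A \emph{configuration} $\omega$ lists the registers of the variables. Its \emph{view} lists the integers $N(\xi_i+\gamma)$, where $\gamma$ ranges over a fixed set of offsets for each variable. Each set contains $0$, and its other elements are weights of that variable or their negatives. The next lemma says that a program can take any step that is recognizable from both of its ends.

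\begin{lemma}\label{lem:compile}
Fix the weights, the offsets, an integer $K$, and two tables $F,G$ that assign integer vectors to views with entries in $\{1,\dots,K\}$. There are a number $S$ and a program, in which only the thresholds depend on $\eta$, with the following property. If $\omega^0,\omega^1,\dots$ have such views and
\begin{equation}\label{eq:tables}
\omega^{s+1}-\omega^s=F(\mathrm{view}(\omega^s))=G(\mathrm{view}(\omega^{s+1}))\qquad\text{for all }s,
\end{equation}
then the run from $\omega^0$ is $S$-bounded and reaches $\omega^s$ after $s$ rounds. All auxiliary registers are restored after each round.
\end{lemma}

\begin{proof}
Add a scratch variable $\xi_0$ consisting of one register of weight $1$. Between rounds, $p=\xi_0=1$ and $v=0$.

On a finite range of positive integers, every integer function is an integer combination of the functions $\mathbf 1\{\,\cdot\ge n\}$, $n\ge1$. So a sequence of reads can add any function of $N(\xi_i)$ to $p$, and a sequence of writes can add any function of $p$ to a register, whenever the argument lies in such a range. To read $N(\xi_i+\gamma)$, write $\pm1$ to the register of weight $|\gamma|$, read, and undo the write.

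We can thus \emph{load} the view by adding $\sum_e(K+1)^e\,\mathrm{view}_e$ to $p$, one entry at a time. Afterwards $p$ determines the view. We \emph{unload} it by subtracting the same terms. In both processes $p\ge1$ whenever a write begins.

Number the distinct vectors occurring in the tables as $\delta_1,\delta_2,\dots$. A round has three stages.
\begin{enumerate}
\item Load the view, add to $\xi_0$ the index $j$ of $F(\mathrm{view})$, and unload.
\item Add $\xi_0$ to $p$, add $\delta_j$ to the configuration, and subtract $\xi_0$ from $p$.
\item Load the new view, subtract from $\xi_0$ the index of $G(\mathrm{view})$, and unload.
\end{enumerate}
By \eqref{eq:tables}, the round produces $\omega^{s+1}$ and restores $\xi_0=1$. It begins with all variables in $[0,K+1]$ and uses a fixed number of reads and writes. Hence, between these operations, $p$ and the variables obey a bound $B$ that depends on neither $\eta$ nor $L$. Apply Lemma~\ref{lem:rw} with this $B$.
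\end{proof}

\section{Undecidable Recurrence and Regret in Zero-Sum Games}

We can now state the main result. The machine $M$ is constructed in Lemma~\ref{lem:machine}, and the set of inputs on which it halts is undecidable.

\begin{theorem}[One game, every small step-size]\label{thm:main}
There are a matrix $A$ over $\mathbb Q(\sqrt2,\sqrt3)$ and $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$ and $k\in\mathbb N$, \eqref{eq:grid} has an orbit such that:
\begin{enumerate}
\item if $M$ halts on $k$, the orbit is periodic and $\sup_T|\mathcal R_T|<\infty$;
\item otherwise, $\|(x^t,y^t)\|\to\infty$ and $\mathcal R_T=\lambda T+O(1)$ for some $\lambda>0$.
\end{enumerate}
In both cases the orbit stays within a bounded distance of the set of equilibria. For rational $\eta$, its initial condition is computable from $\eta$ and $k$.
\end{theorem}

\begin{corollary}
In this game, fix any rational $\eta\in(0,\eta_0]$. No algorithm decides from the initial condition whether the orbit is periodic, whether it is bounded, or whether its equilibrium regret is bounded. No computable function of the initial condition bounds the periods of the periodic orbits.
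\end{corollary}

The first claim is immediate. For the second, a computable bound would let us decide halting by simulating the orbit for that long. We prove the theorem in three steps: we build $M$, represent its counters with bounded signals, and attach a payoff to the computation.

\subsection{A Reversible Counter Machine}

A counter machine has finitely many states, including $q_0\ne\qh$, and finitely many counters in $\mathbb N$. Its \emph{status} consists of its state and the set of counters that equal zero. Unless the state is $\qh$, the status determines the next step, which sets the state and changes each counter by at most one. On input $k$, the machine starts in $q_0$ with $k$ in its input counter and zero in its other counters, the \emph{work counters}. The following lemma is essentially due to Morita \cite{Morita}.

\begin{lemma}\label{lem:machine}
There is a counter machine $M$ with an undecidable halting set such that, on every input $k$, the state $q_0$ is never re-entered and the input counter never exceeds $k$. Moreover, the step just taken is a fixed function of the current status.
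\end{lemma}

\begin{proof}
Take a universal counter machine \cite{Minsky}. Prefix it with a new initial state and a loop that empties a new input counter into the old one. Only the last property remains to be arranged.

Number the possible steps $0,\dots,E-1$, with $E\ge2$, and add two counters $c',c''$. After step $e$, whose target state is $q$, insert the following routine. It begins in a new state $(e)$ with $c''=0$.

While $c'>0$, decrement $c'$, increment $c''$ $E$ times through fresh states, and return to $(e)$. When $c'=0$, increment $c''$ $e$ times through fresh states and enter the state $(q,e)$. In a state $(q,i)$ with $c''>0$, move one unit from $c''$ to $c'$ and go to $(q,i-1\bmod E)$. When $c''=0$, necessarily $i=0$, and the routine exits to $q$.

Only the states $(e)$ and $(q,i)$ can be entered in two ways. The first is entered from outside its loop exactly when $c''=0$, and the second exactly when $c'=0$.
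\end{proof}

\subsection{Counters along the Set of Equilibria}\label{sec:search}

Lemma~\ref{lem:compile} requires bounded variables, while $M$ requires unbounded counters. We use variables $\xi=r_1+\sqrt2\,r_2+\sqrt3\,r_3$, which can remain bounded while their registers grow. We keep each one in the interval $\{\xi:N(\xi)\in\{4,5\}\}$, a fundamental domain for $\R/2\Z$. Since $1,\sqrt2,\sqrt3$ are linearly independent over $\mathbb Q$, the class of $\xi$ modulo $2$ then determines its registers.

A counter is stored in two such variables, that is, as a point $\zeta=(\xi,\xi')$ of the torus $(\R/2\Z)^2$. Call $\zeta$ \emph{marked} if $N(\xi)$ and $N(\xi')$ have different parities. Put
\[
\alpha=(\sqrt2,\sqrt2),\qquad\beta=(\sqrt2,\sqrt3).
\]
Relative to a base point $\zeta$, we store the value $c$ as $\zeta+c\alpha$, and we read a mark as the value zero. Say that $\zeta$ has \emph{capacity $n$} if it is marked and $\zeta+\alpha,\dots,\zeta+n\alpha$ are not.

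\begin{lemma}\label{lem:capacity}
For every $n$, the set of $j\in\Z$ such that $j\beta$ has capacity $n$ is unbounded above and below.
\end{lemma}

\begin{proof}
The function $N$ jumps at $-\theta$ and is constant near each of the points $-\theta+c\sqrt2$, $1\le c\le n$. So for small $\delta>0$, every point of $(-\theta-\delta,-\theta)\times(-\theta,-\theta+\delta)$ has capacity $n$. The numbers $1,\sqrt2/2,\sqrt3/2$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the positive multiples of $\beta$ visit this open set infinitely often, and so do the negative ones.
\end{proof}

The capacity that $M$ needs cannot be computed in advance, so we let the dynamic search for it. Give the input counter a fixed base point of capacity $k$ among the multiples of $\beta$. Give the work counters the common base point $j\beta$, initially with $j=0$. One further variable, a positive integer, encodes the \emph{control}: the state $q$ of $M$, a mode (forward or backward), and a direction $\varepsilon=\pm1$. The control starts at $(q_0,\text{forward},+1)$.

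The \emph{apparent status} consists of $q$ and the set of marked counters. A configuration is \emph{blocked} in three cases: $q=\qh$; or $q=q_0$ and the work counters are unmarked; or the step prescribed by the apparent status would increment a work counter onto a marked point. The search follows four rules.
\begin{enumerate}
\item Forward and not blocked: take the step of $M$ prescribed by the apparent status.
\item Forward and blocked: switch to backward, and negate $\varepsilon$ if $q=\qh$.
\item Backward and $q\ne q_0$: undo the last step of $M$, as identified by the apparent status.
\item Backward and $q=q_0$: add $\varepsilon\beta$ to every work counter and switch to forward.
\end{enumerate}

\begin{lemma}\label{lem:search}
The search satisfies \eqref{eq:tables} with tables independent of $\eta$ and $k$. If $M$ halts on $k$, the search is periodic and $\varepsilon$ sums to zero over a period. Otherwise it never returns to its initial configuration, and $\varepsilon=+1$ forever.
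\end{lemma}

\begin{proof}
Call a passage with base point $j\beta$ \emph{trial $j$}. If $j\beta$ is unmarked, the trial ends at once by rules 2 and 4. If it is marked, blocking keeps every positive work counter off the marks, so the apparent status is the true one. The trial then follows the computation of $M$ until it is blocked, if ever, and retraces it to $q_0$. Call the trial \emph{successful} if it reaches $\qh$.

\emph{The tables.} Use the offsets $0,\pm\sqrt2,\pm\sqrt3$ for the counter variables and the offset $0$ for the control. The counter entries of a view lie in $\{2,\dots,7\}$. The view determines the control, the apparent status and whether the configuration is blocked. Hence it determines the next move.

It also determines the previous move. A forward configuration comes from rule 4 if $q=q_0$. Otherwise it comes from rule 1, by the step identified in Lemma~\ref{lem:machine}. A backward configuration comes from rule 2 if it is blocked, since rule 3 only returns to positions that rule 1 has left. Otherwise it comes from rule 3, which undid the step prescribed by the present status.

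Finally, a move by $\gamma$ replaces $\xi$ by $\xi^+=\xi+\gamma-2n$ for an integer $n$. The old view determines $n$ through $N(\xi+\gamma)-2n\in\{4,5\}$. The new view determines it through $N(\xi^+-\gamma)+2n\in\{4,5\}$. This gives $F$ and $G$, which we extend arbitrarily to views that never occur.

\emph{The halting case.} Every trial ends, and every trial of sufficient capacity succeeds. By Lemma~\ref{lem:capacity}, there are consecutive successful indices $j_-<0\le j_+$. The search climbs to $j_+$, descends to $j_-$, and climbs back to the start of trial $0$ with $\varepsilon=+1$. This is its initial configuration. During the period, each trial strictly between $j_-$ and $j_+$ is run once with each sign of $\varepsilon$. Each of the trials $j_\pm$ has equally many forward and backward configurations, and these carry opposite signs. So $\varepsilon$ sums to zero.

\emph{The non-halting case.} No trial succeeds, so $\varepsilon$ never changes. The initial control can recur only at the start of a trial $j>0$, and $j\beta\ne0$ in the torus.
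\end{proof}

\subsection{From Recurrence to Regret}

It remains to make agent 1's losses track $\varepsilon$. We cancel all other payoffs by playing a second copy of the game with the roles exchanged.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:compile} to the search. Add a variable $3f$, where $f$ is a register initially equal to zero, together with its partner. Give agent 2 one more register $z\in\{0,1\}$, on which no instruction acts, and add the term $-fz$ to \eqref{eq:W}.

Append four operations to each round, enlarging $B$ as needed. Read the control to change $p$ from $1$ to $\varepsilon$. Add $\sigma_1(p)$ to $f$. Subtract it again. Restore $p=1$. The two instructions acting on $f$ see the signals $\pm3-z$. We give them threshold $2$, so that their effect does not depend on $z$.

Let $A_0$ and $\eta_0$ be given by Theorem~\ref{thm:sim} for this program. Let $(x^t,y^t)$ be the orbit with $z=0$. The orbit with $z=1$ is $(x^t,y^t+y_*)$, where $y_*$ is the indicator vector of the three copies of $z$. If $\phi^t$ is the sum of the three copies of $f$, then $\langle x^t,A_0y_*\rangle=-\phi^t$. Set
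\[
A=\begin{pmatrix}A_0&0\\0&-A_0^\intercal\end{pmatrix},\qquad
\hat x^t=(x^t,\,y^t),\qquad \hat y^t=(y^t+y_*,\,x^{t+1}).
\]
Since rounding is odd, $(\hat x^t,\hat y^t)$ is an orbit of \eqref{eq:grid} for $A$. Its forces are bounded, so its distance from the equilibria is bounded. For rational $\eta$, the function $N$ is computable on $\Z+\sqrt2\Z+\sqrt3\Z$. We can then find a base point of capacity $k$ by enumeration and compute the initial condition.

By Theorem~\ref{thm:sim}, the orbit is periodic exactly when the search is. By Lemma~\ref{lem:search}, this happens exactly when $M$ halts on $k$. Otherwise the orbit tends to infinity.

Agent 1's payoff in iteration $t$ is
\begin{align*}
\langle \hat x^{t+1}+\hat x^t,A\hat y^t\rangle
&=\langle x^{t+1}+x^t,A_0y^t\rangle-\phi^{t+1}-\phi^t-\langle x^{t+1},A_0(y^{t+1}+y^t)\rangle\\
&=\langle x^t,A_0y^t\rangle-\langle x^{t+1},A_0y^{t+1}\rangle-\phi^{t+1}-\phi^t .
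\end{align*}
The vector $y^t$ consists of clocks, partners and $z$, so it is bounded. The force $-A_0^\intercal x^t$ is bounded as well. Summing over $t$ gives
\[
\mathcal R_T=2\sum_{t=0}^T\phi^t+O(1).
\]

Let the two instructions acting on $f$ be $\kappa\ge1$ places apart, and let $\varepsilon_s$ be the direction read in round $s$. Consecutive peaks are $2D$ iterations apart. The positive pulses of an instruction come first in even rounds and last in odd rounds. Hence each copy of $f$ equals $\varepsilon_s$ for $2D(6\kappa+3(-1)^s\varepsilon_s)$ iterations of round $s$, and is zero for the rest. The sum of $\phi^t$ over the round is $36D\kappa\varepsilon_s+18D(-1)^s$. Therefore
\[
\mathcal R_T=72D\kappa\sum_{0\le s<T/H}\varepsilon_s+O(1).
\]
By Lemma~\ref{lem:search}, this is bounded if $M$ halts, and equals $(72D\kappa/H)\,T+O(1)$ otherwise.
\end{proof}

\begin{remark}\label{rem:rational}
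Theorem~\ref{thm:main} cannot hold with rational payoffs. If $A$ is rational and an orbit stays within a bounded distance of the equilibria, then $(A^\intercal x^t,Ay^t)$ takes finitely many values. This pair determines all future increments. For rational $\eta$ and either standard tie-breaking rule, we can simulate until the pair repeats. The orbit is periodic exactly when the strategies have repeated too.
\end{remark}

\section{Divergence from Equilibrium with Integer Payoffs}

By Remark~\ref{rem:rational}, undecidability with integer payoffs requires orbits that move arbitrarily far from the equilibria. We obtain them by storing each counter in the amplitude of an oscillation. The step-size is about half of the stability threshold $2/\|A\|$.

\begin{theorem}[Integer payoffs]\label{thm:integer}
Suppose ties are rounded away from zero. There are an integer matrix $A$, a power of two $\eta$ with $\eta\|A\|<1.01$, and a computable sequence of initial conditions with the following property. The $k$-th orbit of \eqref{eq:grid} is periodic if $M$ halts on $k$. Otherwise its distance from the set of equilibria tends to infinity.
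\end{theorem}

\begin{proof}
Take $\eta=1/(2h)$ with $h=2^{6j+1}$, where $j$ is large and is chosen last. Since $h\equiv2\pmod 9$, the choice $m=(h+4)/3$ satisfies \eqref{eq:m} and gives $H\equiv3\pmod6$.

\emph{The game.} For each counter of $M$, give agent 1 registers $c,\bar c$ and agent 2 registers $d,\bar d$. They enter \eqref{eq:W} as the variable $\xi=c-\bar c$ and its partner $v=d-\bar d$. Instructions addressed to $v$ act on $d$. Writes to $\bar c$, which has weight $-1$, work with the sign reversed. The other variables are the control and the scratch variable.

All signals are integers. Multiply $W$ by $6$ and replace each threshold $n$ by $6n-1$. This changes no instruction's effect, and it ensures that no peak produces a tie. Let $A_0$ be the game of Theorem~\ref{thm:sim} for the program described below. Obtain $A$ by adding, for each counter, the payoff
\[
\eta^{-1}\sum_{\nu=1}^3\big(c^{(\nu)}d^{(\nu)}+\bar c^{(\nu)}\bar d^{(\nu)}\big).
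\]

\emph{The simulation persists.} For an integer $n$ we have $[n+\eta g]=n+\rho(g)$, unless $\eta g$ is a tie. So each newly coupled pair of coordinates follows \eqref{eq:alt} with unit payoff and unit step-size, and in addition receives the kicks $\rho(g)$ caused by the forces $g$ of $A_0$.

Observe such a pair in mid-iteration, as $(c^{t+1},d^t)$. These are the values on which the forces in iteration $t$ depend. A kick to $c$ arrives just before this moment, and a kick to $d$ just after it. Without kicks, the pair evolves by
\[
(c,d)\mapsto(d,d-c),
\]
whose cube is minus the identity. All peaks of round $s$ occur in iterations $t\equiv sH\pmod6$, because $6$ divides $D$. Observed at these iterations, the pair therefore changes only through kicks. We take these observations as the register values in round $s$. Since $H\equiv3\pmod 6$, the registers $c,\bar c,d,\bar d$ change sign between rounds.

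The forces of $A_0$ depend on the oscillating coordinates only through $(\xi,v)$ and the differences between copies. Between observations these evolve by the same linear map, whose powers at most double the maximum norm. So copies still differ by at most $2$, and all signals are still bounded independently of $\eta$. Once $S$ is chosen to cover this bound, the induction in Theorem~\ref{thm:sim} applies unchanged.

\emph{Testing for zero.} Suppose $c=\bar c$. Perform the read of Lemma~\ref{lem:rw} on $\xi$, but give the pulses of its middle instruction the height $h$. This is the case $n=0$ allowed in the proof of Theorem~\ref{thm:sim}. The signal of $d$ is zero during that instruction, so each copy of $d$ meets two ties. Its kicks add up to
\[
\big([-c+\tfrac12]+c\big)+\big([-c-\tfrac12]+c\big)=\mathbf 1\{c\le0\}-\mathbf 1\{c\ge0\}=-\sgn(c).
\]
When $c=0$ the copies move by one unit and then move back, which is harmless after enlarging $S$ once more. We have obtained the operations $p\leftarrow p\pm\sgn(c)$.

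\emph{The program.} At the start of round $s$, let $d=\bar d=0$ and let $c=\bar c$ equal $(-1)^s$ times the value of the counter. The control holds the state of $M$, a mode, and the parity of $s$. Run $M$ forward, switch to backward at $\qh$, and switch to forward on returning to $q_0$.

Let the view consist of the control and the numbers $2+\sgn(c)$. By Lemma~\ref{lem:machine}, the increment in a round is determined by the view before it and also by the view after it. Loading is linear in the entries of the view, and it takes place only when $c=\bar c$. So the three stages in the proof of Lemma~\ref{lem:compile} implement the round. Neither this program nor $A_0$ depends on $j$.

\emph{The two cases.} If $M$ halts on $k$, the run is periodic, and so is the orbit. Otherwise $q_0$ never recurs, so the orbit tends to infinity. All non-oscillating coordinates are bounded. The forces on $c^{(\nu)}$ and $d^{(\nu)}$ are $d^{(\nu)}/\eta+O(1)$ and $-c^{(\nu)}/\eta+O(1)$, and likewise for the barred coordinates. Hence $\|A^\intercal x^t\|+\|Ay^t\|\to\infty$, and the distance from the equilibria tends to infinity.

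Finally, $\eta\|A\|\le1+\eta\|A_0\|<1.01$ for large $j$. The entries of $A$ lie in $\frac18\Z$, and replacing $(A,\eta)$ by $(8A,\eta/8)$ leaves the dynamic unchanged.
\end{proof}

\section{Conclusion}

Alternation preserves the regularity of continuous-time learning when time is discretized, but not when strategies are discretized too. On a grid, volume is preserved exactly, yet recurrence and bounded equilibrium regret can both fail, and no algorithm can tell when. In a suitable fixed game this remains true however small the step-size and however fine the grid.

Our results do not describe typical games or typical initial conditions, and we have not tried to minimize the dimension. We also do not know whether a single game with integer payoffs can have orbits that diverge from the equilibria at every small step-size. By Remark~\ref{rem:rational}, such orbits would be needed for recurrence to be undecidable in such a game at every small rational step-size.

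\begin{thebibliography}{99}\small
\bibitem{ABPS} S. Akiyama, H. Brunotte, A. Peth\H{o}, and W. Steiner. Periodicity of certain piecewise affine planar maps. arXiv:0704.3674, 2007.
\bibitem{AFP} G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.
\bibitem{Baier} C. Baier et al. Reachability in dynamical systems with rounding. arXiv:2009.13353, 2020.
\bibitem{Bailey} J. P. Bailey. $O(1/T)$ time-average convergence in a generalization of multiagent zero-sum games. arXiv:2110.02482, 2021.
\bibitem{BGP} J. P. Bailey, G. Gidel, and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. arXiv:1907.04392, 2019.
\bibitem{Bennett} C. H. Bennett. Logical reversibility of computation. \emph{IBM Journal of Research and Development}, 17, 1973.
\bibitem{ET} D. J. D. Earn and S. Tremaine. Exact numerical studies of Hamiltonian maps: iterating without roundoff error. \emph{Physica D}, 56, 1992.
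\bibitem{Gidel} G. Gidel et al. Negative momentum for improved game dynamics. In \emph{AISTATS}, 2019.
\bibitem{KO} J. Kari and N. Ollinger. Periodicity and immortality in reversible computing. In \emph{MFCS}, 2008.
\bibitem{KLV} K. L. Kouptsov, J. H. Lowenstein, and F. Vivaldi. Quadratic rational rotations of the torus and dual lattice maps. \emph{Nonlinearity}, 15, 2002.
\bibitem{Lef} E. Lefaucheux, J. Ouaknine, D. Purser, and M. Sharifi. Model checking linear dynamical systems under floating-point rounding. arXiv:2211.04301, 2022.
\bibitem{LV} D. Levesque and L. Verlet. Molecular dynamics and time reversibility. \emph{Journal of Statistical Physics}, 72, 1993.
\bibitem{MPP} P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. In \emph{SODA}, 2018.
\bibitem{Minsky} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
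\bibitem{Morita} K. Morita. Universality of a reversible two-counter machine. \emph{Theoretical Computer Science}, 168, 1996.
\bibitem{MH} M. Morse and G. A. Hedlund. Symbolic dynamics II. Sturmian trajectories. \emph{American Journal of Mathematics}, 62, 1940.
\bibitem{Nan} T. Nan, G. Iyengar, C. Kroer, and S. Das Gupta. AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995, 2026.
\bibitem{TZ} Y. Tao and W. Zheng. Optimal alternating regret for online learning and games. arXiv:2608.24731, 2026.
\bibitem{WTP} A. Wibisono, M. Tao, and G. Piliouras. Alternating mirror descent for constrained min-max games. arXiv:2206.04160, 2022.
\end{thebibliography}

\end{document}
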